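# THE SMALLEST WAVELET THRESHOLD FOR EXPONENTIAL NOISE: SHARP CONSTANTS AT THE FINEST LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under shifted exponential noise, the threshold needed at the finest resolution level is proportional to the largest absolute tap of the wavelet filter. How small can a choice of wavelet make this constant? For real orthonormal filters with $S\to\infty$ taps and $M=o(S)$ vanishing moments, we show that the minimum is

$$(1+o(1))\max\{S^{-1/2},\ \kappa M^{2/3}/S\},\qquad \kappa\approx1.270 .$$

The constant $\kappa$ is given explicitly by the maximum of the Airy function and the growth rate of Bessel functions along a ray at angle $\pi/3$. The lower bound holds without the condition $M=o(S)$. Consequently, a filter that is asymptotically as flat as Parseval's identity permits can have $(\kappa^{-3/2}+o(1))S^{3/4}$ vanishing moments, and no more. For sample sizes at which the exponential tail dominates, the formula gives the best finest-level threshold and the best oracle factor of coefficientwise rules at that level.

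## 1. INTRODUCTION

Suppose that we observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n=2^J,\tag{1}$$

on an equally spaced design, where the variables $1+\epsilon_i/\sigma$ are independent and standard exponential, and $\sigma$ is known. For Gaussian errors, Donoho and Johnstone (1994) obtained a noise-free estimate with the threshold $\sigma\sqrt{2\log n}$. Its risk is within a factor of about $2\log n$ of the ideal risk, whichever wavelet is used.

Wu (1999) studied model (1). At the finest Haar level he gave the threshold $(1+o(1))2^{-1/2}\sigma\log n$ and the oracle factor $(\log n)^2/2$. His Theorem 4 and Lemma 3 show how another wavelet enters: at this level, $2^{-1/2}$ is replaced by the largest absolute tap of its filter. Thresholds for non-Gaussian noise were also studied by Gao (1993) and, in much greater generality, by Averkamp and Houdré (2003). In these papers the wavelet is given.

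Wu describes a wavelet by its length $S$ and its number of vanishing moments $M$. We ask how far his constants can be reduced when these two parameters are prescribed. Two earlier lines of work bear on this question.

(1). The largest tap is at least $S^{-1/2}$. Complementary sequences (Golay 1961, Rudin 1959, Turyn 1974) give quadrature mirror filters with taps of equal size; see Byrnes (1994). These constructions do not provide a growing number of vanishing moments.

(2). The minimum phase Daubechies filters have $M=S/2$. Kateb and Lemarié-Rieusset (1997) found their limiting phase, and Shen and Strang (1998) found an Airy-shaped peak of order $M^{-1/3}$ in this family.

Here we optimize over all filters. We show that vanishing moments force an Airy peak and find the least height it can have. For $M=o(S)$ we construct filters that attain the larger of this height and the flat bound.

Section 2 fixes the notation and Section 3 states the results. Section 4 discusses their origin and scope, and Section 5 concludes. All proofs are in the appendix.

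## 2. WAVELET ESTIMATION AT THE FINEST LEVEL

### 2.1 Wavelets

For $1\le M\le S/2$, let $\mathcal F(S,M)$ be the set of real sequences $h$, supported on at most $S$ consecutive integers, for which $m(\xi)=2^{-1/2}\sum_kh_ke^{-ik\xi}$ satisfies

$$|m(\xi)|^2+|m(\xi+\pi)|^2=1,\qquad m(0)=1,\qquad m(\pi+\xi)=O(\xi^M)\quad(\xi\to0).\tag{2}$$

Such a filter has $\sum h_k^2=1$ and defines an orthogonal discrete wavelet transform, which we take with periodic boundary conditions. Put

$$a(h)=\max_k|h_k|,\qquad \mu(S,M)=\min_{h\in\mathcal F(S,M)}a(h).$$

### 2.2 Threshold and oracle factor

The finest empirical coefficients are $w_i=\theta_i+Z_i$, $1\le i\le n/2$. For $n\ge S$, each $Z_i$ is a sum of distinct errors with weights $\pm h_k$.

Let $t_n(h)$ be the median of $\max_i|Z_i|$. This is the smallest threshold that removes all the noise at this level with probability $1/2$. Let $\Lambda_n(h)$ be the infimum of the numbers $\Lambda$ for which some coefficientwise rule $\hat\theta_i=d_i(w_i)$ satisfies

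$$E\|\hat\theta-\theta\|^2\le\Lambda\Big\{\frac{\sigma^2}2+\sum_i\min(\theta_i^2,\sigma^2)\Big\}\quad\text{for all }\theta.\tag{3}$$

This is the form of Wu's Theorem 3.

### 2.3 The constant

On the plane cut along $(-\infty,-1]$ and $[1,\infty)$, define

$$s=\sqrt{1-\zeta^2}\quad(\operatorname{Re}s>0),\qquad \Omega(\zeta)=\frac{\zeta e^{s}}{1+s},\qquad v=\log|\Omega| .$$

The function $\Omega$ is familiar from Kapteyn's inequality for Bessel functions. Since $\zeta\Omega'/\Omega=s$, the function $v(\rho e^{i\pi/3})$ increases with $\rho$. It vanishes at $\rho_0\approx0.6913$. Set

$$I=\int_{\rho_0}^\infty v(\rho e^{i\pi/3})\frac{d\rho}{\rho^4}=\frac{\operatorname{Re}\,(1-\rho_0^2e^{2\pi i/3})^{3/2}}{9\rho_0^3}\approx0.4445 .$$

The closed form follows by integration by parts, because $(s^3/\rho^3)'=-3s/\rho^4$ along the ray. With $A=\max_{\mathbb R}|\mathrm{Ai}|\approx0.5357$, define

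$$\kappa=2\sqrt2\,A\Big(\frac{\pi}{12I}\Big)^{1/3}\approx1.270,\qquad \mu_*(S,M)=\max\Big\{S^{-1/2},\ \kappa\frac{M^{2/3}}S\Big\}.\tag{4}$$

## 3. THE BEST FILTER FOR EXPONENTIAL ERRORS

We begin with a bound that every filter obeys.

**Theorem 1.** As $S\to\infty$, uniformly in $1\le M\le S/2$,
$$\mu(S,M)\ge(1-o(1))\,\mu_*(S,M).$$

The next theorem says that the bound is attained, constant included, when $M=o(S)$. This covers the critical range $M\asymp S^{3/4}$, where the two terms of (4) compete.

**Theorem 2.** If $S\to\infty$ and $M=o(S)$, then
$$\mu(S,M)=(1+o(1))\,\mu_*(S,M).$$
Filters attaining this asymptotic value can be chosen to generate orthonormal wavelet bases of $L^2(\mathbb R)$.

**Corollary 1.** Along any sequence with $S\to\infty$ and $1\le M\le S/2$, we have $\sqrt S\,\mu(S,M)\to1$ if and only if
$$\limsup M/S^{3/4}\le\kappa^{-3/2}\approx0.699 .$$

To return to regression, we need the link between taps and thresholds in a form that lets the filter vary with $n$. For a fixed filter, statements of this kind go back to the threshold papers cited in Section 1.

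**Theorem 3.** In model (1), let $h=h_n$ have $n^{o(1)}$ taps, and suppose that $a(h)^2\log n\to\infty$. Then
$$\frac{\max_i|Z_i|}{\sigma a(h)\log n}\to1\ \text{ in probability},\qquad \Lambda_n(h)\sim a(h)^2(\log n)^2 .$$
Soft thresholding attains this oracle factor asymptotically.

**Corollary 2.** Let $S\to\infty$, $M=o(S)$ and $\mu_*(S,M)^2\log n\to\infty$. Then
$$\inf_{h\in\mathcal F(S,M)}t_n(h)\sim\sigma\mu_*\log n,\qquad \inf_{h\in\mathcal F(S,M)}\Lambda_n(h)\sim\max\Big\{\frac1S,\ \kappa^2\frac{M^{4/3}}{S^2}\Big\}(\log n)^2 .$$

## 4. DISCUSSION

### 4.1 The Airy peak

Vanishing moments force $|m|$ to be almost one near the origin, and they keep the complex zeros of $m$ away from it. The phase of a real filter is odd, so its first nonlinear term is cubic. A cubic phase produces an Airy peak in the taps, and the peak is lowest when the cubic coefficient is largest in absolute value.

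A zero $\zeta$ contributes a multiple of $\operatorname{Im}\zeta^{-3}$ to that coefficient. The sign of this quantity changes on the rays $\arg\zeta=j\pi/3$, which explains the angle in the definition of $I$. Our construction uses a Bessel function to bring the zeros as close to the origin as possible. It then reflects those in the sector between $\pi/3$ and $2\pi/3$.

### 4.2 Why the two terms combine as a maximum

Each of the two bounds needs essentially all $S$ taps, so we cannot apply one optimal filter after the other. We let them share the same taps on different frequency bands. We also leave short gaps in the flat sequence and move the Airy peak into one of them.

### 4.3 Scope

The results concern the finest level, as do Wu's Theorems 2 and 3. We make no claim about the coarser levels or the smoothness of the wavelets constructed. When $M$ is proportional to $S$, we prove only the lower bound. The ideal risk in (3) itself depends on the wavelet, so a smaller oracle factor need not give a smaller risk for every curve.

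## 5. CONCLUSION

In the regime of Corollary 2, the factor $1/2$ in Wu's oracle inequality can be lowered by the choice of filter to $(1+o(1))\mu_*^2$. No filter in $\mathcal F(S,M)$ and no coefficientwise rule does better. Vanishing moments cost nothing to first order up to $\kappa^{-3/2}S^{3/4}$. Beyond that point, and while $M=o(S)$, the best threshold grows like $M^{2/3}$.

## 6. APPENDIX

We call $\sum c_ke^{ik\omega}$ a *real polynomial* if the sum is finite and the $c_k$ are real. Its degree is the largest $|k|$ that occurs. A polynomial $p$ of degree at most $d$ with $|p|\le1$ on the line satisfies $|p(z)|\le e^{d|\operatorname{Im}z|}$. If it also vanishes to order $j$ at $0$, Schwarz's lemma gives

$$|p(z)|\le(ed|z|/j)^j,\qquad |z|\le j/d.\tag{5}$$

We use the following elementary properties of $\Omega$.

- We have $v(-\zeta)=v(\bar\zeta)=v(\zeta)$, and $v$ tends to $0$ on the cuts.
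- For $|\zeta|\le1/2$, $|\Omega(\zeta)|\le1.7|\zeta|$.
- For $|\zeta|\ge1$, $|\Omega(\zeta)|\ge e^{|\operatorname{Im}\zeta|}/3$, because $\operatorname{Re}s\ge|\operatorname{Im}\zeta|$.
- For nonreal $\zeta$ with $|\zeta|\ge1$, $v(\zeta)>0$. Indeed, $v$ increases along rays, and on the unit circle $|1+s|^2\le1+2\operatorname{Re}s+2(\operatorname{Re}s)^2<e^{2\operatorname{Re}s}$.

The function $v^+=\max(v,0)$, extended by zero to the cuts, is subharmonic on $\mathbb C$. Throughout,

$$\delta=2M/S,\qquad \lambda=\delta M^{-1/3},\qquad g_*=4I/\pi .$$

Thus $\kappa M^{2/3}/S=\sqrt2\,A\lambda(3g_*)^{-1/3}$.

The first lemma is Carleman's formula for a sector.

**Lemma 1.** Let $u$ be subharmonic on $\mathbb C$ with $u(\zeta)\le C(1+|\zeta|)$. Suppose that $u$ is harmonic and $O(|\zeta|^4)$ near $0$. Let $\nu=\Delta u/2\pi$, and let $\Sigma$ be an open sector between consecutive rays $\arg\zeta=j\pi/3$. Then
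$$\int_\Sigma|\operatorname{Im}\zeta^{-3}|\,d\nu=\frac3{2\pi}\int_{\partial\Sigma}u(\zeta)\frac{|d\zeta|}{|\zeta|^4}.$$

*Proof:* Apply Green's formula on $\Sigma\cap\{|\zeta|<R\}$ with the harmonic function $(\rho^{-3}-\rho^3R^{-6})|\sin3\theta|$, where $\zeta=\rho e^{i\theta}$. The contribution of a small arc around $0$ tends to zero, since $u=O(\rho^4)$. The mean value inequality gives $\int|u(Re^{i\theta})|d\theta=O(R)$, so the outer arc contributes $O(R^{-2})$. Let $R\to\infty$. ∎

### Proof of Theorem 1

Parseval's identity gives $a(h)\ge S^{-1/2}$. This settles bounded $M$, so assume $M\to\infty$. Put
$$R(\zeta)=m(\pi+\delta\zeta)m(\pi-\delta\zeta).$$
This function has exponential type at most $2M$, lies in $[0,1]$ on the line, and vanishes to order $2M$ at $0$. Hence $R/\Omega^{2M}$ is analytic and bounded on the cut plane, with boundary values of modulus at most one. The Phragmén–Lindelöf principle gives

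$$|R|\le|\Omega|^{2M}.\tag{6}$$

By (2), $m(\delta\zeta)m(-\delta\zeta)=1-R(\zeta)$. The zeros $\zeta_j$ of $m(\delta\zeta)$ therefore satisfy $|\zeta_j|>1/2$. By Jensen's formula, at most $CM\rho$ of them lie in $|\zeta|\le\rho$. Hadamard's factorization gives, near $0$,
$$\log m(\delta\zeta)=c\zeta-\sum_{k\ge2}\frac{\zeta^k}k\sum_j\zeta_j^{-k},\qquad \sum_j|\zeta_j|^{-k}\le CM2^k .$$

Take $\zeta=M^{-1/3}u$ with $u$ real and bounded. The modulus tends to one by (6), and the phase is odd in $u$. Thus, for some real $c_1$ depending on the filter,

$$m(\lambda u)=\exp\{i(c_1u+gu^3)\}+o(1),\qquad g=-\frac1{3M}\sum_j\operatorname{Im}\zeta_j^{-3},\tag{7}$$

locally uniformly in $u$.

The zeros of $1-R$ are the points $\pm\zeta_j$. Apply Lemma 1 to $\log|1-R|$ in all six sectors, so that each ray occurs twice. On the two real rays this function is nonpositive. On the other four we use (6). This gives
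$$2\sum_j|\operatorname{Im}\zeta_j^{-3}|\le\frac{12}\pi\int_0^\infty\log\big(1+|\Omega(\rho e^{i\pi/3})|^{2M}\big)\frac{d\rho}{\rho^4}=\frac{24}\pi MI+O(1).$$
Hence $|g|\le g_*+o(1)$. Pass to a subsequence along which $g\to g_0$.

Fix $U>0$. For every real $y$,
$$\frac{\sqrt2}{2\pi}\int m(\xi)\Big(1-\frac{|\xi|}{U\lambda}\Big)_+e^{iy\xi}d\xi=\sum_kh_kK(y-k),$$
where $K\ge0$ is a Fejér kernel. Poisson summation gives $\sum_kK(y-k)=1$ once $U\lambda<2\pi$. The right side is then at most $a(h)$ in modulus. By (7), for every real $x$,
$$\liminf\frac{a(h)}\lambda\ge\frac{\sqrt2}{2\pi}\Big|\int\Big(1-\frac{|u|}U\Big)_+e^{i(g_0u^3+xu)}du\Big| .$$

If $g_0=0$, the right side at $x=0$ tends to infinity with $U$. Otherwise let $U\to\infty$ and maximize over $x$. The result is $\sqrt2A(3|g_0|)^{-1/3}\ge\sqrt2A(3g_*)^{-1/3}$. ∎

### Preparations for Theorem 2

For real polynomials with $|p|^2+|r|^2=1$, write
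$$[p,r]=\begin{pmatrix}p&r\\-\bar r&\bar p\end{pmatrix}.$$
By the Fejér–Riesz theorem, every real polynomial $p$ with $|p|\le1$ has such a complement $r$, of no larger degree. This completion is standard for filter banks (Vaidyanathan 1993). Its use to approximate a prescribed phase is familiar from quantum signal processing (Low and Chuang 2017). We need in addition a high order of contact at the origin.

**Lemma 2.** Let $1\le q\le M$ be integers and $T=Mq$. Let $F$ be analytic with $|F|\le e^M$ on $|\operatorname{Im}z|\le1/q$. Suppose that $|F(x)|=1$ and $F(-x)=\overline{F(x)}$ for real $x$. Then there is a real polynomial $p_F$ of degree at most $41T$ such that $|p_F|\le1$, $p_F-F=O(\omega^{2M})$ at $0$, and
$$|p_F(\omega)-F(\omega)|\le2e^{-M}+2e^{-T(\pi-|\omega|)^2},\qquad|\omega|\le\pi .$$

*Proof:* Let $\chi$ be the convolution of $1_{[-\pi,\pi]}$ with the centered normal density of variance $1/(11T)$. Then
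$$\sum_k\chi(z+2\pi k)=1,\qquad |\chi(x+iy)|\le e^{11Ty^2/2}\chi(x),$$
and $1-\chi(x)\le e^{-11T(\pi-|x|)^2/2}$ for $|x|\le\pi$.

The periodic function $\tilde F(z)=\sum_k(\chi F)(z+2\pi k)$ has real Fourier coefficients. It is bounded by $1$ on the line and by $e^{6.5M}$ on the strip. Moreover, $|\tilde F-F|$ is at most $2(1-\chi)$ on $[-\pi,\pi]$, and at most $e^{-11M}$ on $|z|\le1/q$.

Let $p_1$ be the Fourier sum of $\tilde F$ of degree $40T$. On $|\operatorname{Im}z|\le1/(2q)$,
$$|p_1-\tilde F|\le4qe^{6.5M-20M}\le e^{-11M}.$$

Next we correct the Taylor coefficients at $0$. The disc $|e^{iqz}-1|\le1/3$ near the origin lies in $|z|<1/(2q)$. Hence
$$F-p_1=\sum_{k\ge0}c_k(e^{iqz}-1)^k,\qquad c_k\in\mathbb R,\quad|c_k|\le2\cdot3^ke^{-11M}.$$
Add the terms with $k<2M$ to $p_1$, and call the result $p_2$. Put $\beta=81^Me^{-11M}$. Since $|e^{iqz}-1|\le3$ on the narrower strip, we have $|p_2-\tilde F|\le\beta$ on the line and $|p_2-F|\le\beta$ on $|z|\le1/(2q)$. Schwarz's lemma now gives
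$$|p_2(\omega)|\le1+\beta\min(1,2q|\omega|)^{2M},\qquad|\omega|\le\pi .$$

Finally, let $w_0=q^{-1}\sum_{k=1}^q\sin^2(k\omega/2)$. For $q|\omega|\le\pi$ we have $w_0\ge q^2\omega^2/(3\pi^2)$. On the rest of $[-\pi,\pi]$, the bound for the Dirichlet kernel gives $w_0\ge1/4$. Thus $\min(1,2q|\omega|)^2\le120w_0$.

Because $81\cdot120<e^{10}$, it follows that $|p_2|\le1+w$ with $w=e^{-M}w_0^M$. The polynomial $p_F=(1-w)p_2$ has all the stated properties. ∎

Let $W_F$ denote a completion of $p_F$. Its off-diagonal entry satisfies $|r|^2\le2|p_F-F|$. Hence $W_F-\operatorname{diag}(F,\bar F)$ is $O(\omega^M)$ at $0$, and is $O(T^{-1/2})$ in $L^1[-\pi,\pi]$.

**From matrices to filters.** Put
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad V(\xi)=\frac1{\sqrt2}\binom1{e^{-i\xi}},\qquad E(\omega)=e^{-i\omega/4}.$$
If $\omega\in(-\pi,\pi)$ is congruent to $2\xi$ modulo $2\pi$, the first entry of $H\operatorname{diag}(E,\bar E)V$ equals $e^{-i\xi/2}$ for $|\xi|<\pi/2$. It equals zero for $|\xi-\pi|<\pi/2$.

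Let $U,W$ be unitary matrices of real polynomials. Suppose that the off-diagonal entries of $U$ are $O(\omega^M)$, and that $W=\operatorname{diag}(E,\bar E)+O(\omega^M)$. Then

$$m(\xi)=(1,0)\,U(2\xi)\,H\,W(2\xi)\,V(\xi)\tag{8}$$

satisfies (2), after a change of sign if necessary. It has at most $4(\deg U+\deg W)+2$ taps.

**Parameters.** Increasing $M$ shrinks $\mathcal F(S,M)$. Without changing $\mu_*$ asymptotically, we may therefore assume that $M$ is even and
$$\kappa^{-3/2}S^{3/4}\le M=o(S).$$
Fix a small $\gamma>0$, and put $q=\lfloor\gamma S/M\rfloor$ and $T=Mq$. Then $q\to\infty$, $q\le M$ eventually, and $T\sim\gamma S$.

For fixed $0<b\le1$, define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(z)=q^2ze^{-q^2z^2}+b^{-1}\tanh(qz/2)e^{-z^2/b^2}.$$
For $q\ge1/b$, integration first along the line and then vertically gives $|\varphi'|\le(1+e)/2+\sqrt\pi/2+e<6$ on $|\operatorname{Im}z|\le1/q$. Thus Lemma 2 applies to
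$$F_b=\exp(-iT\varphi/6).$$
With an absolute constant $c>0$, we also have

$$\varphi''(\omega)\ge c\min(q^2\omega,1/b),\qquad0\le\omega\le\pi b.\tag{9}$$

Blaschke products and outer functions below are in the variable $e^{i\omega}$. Blaschke products are normalized to equal one at $\omega=0$.

**Lemma 3.** Let $r$ be a real polynomial of degree $O(S)$, with $|r|<1$ on the line and a zero of order at least $M$ at $0$. Suppose that

$$M^{-1}\log|r(2\delta\zeta)|\to v(\zeta)\quad\text{locally uniformly on }\mathbb C\setminus\mathbb R.\tag{10}$$

Put $P(\omega)=1-r(\omega)r(-\omega)$. Let $\zeta_j$ be the zeros of $P(2\delta\zeta)$ with $|\zeta|<1$ and $\pi/3<\arg\zeta<2\pi/3$. Let $B(\omega)$ be the Blaschke product with zeros $e^{2i\delta\zeta_j}$. Define a continuous odd function $\Phi$ by
$$e^{-i\Phi(\xi)}=B(2\xi)F_b(2\xi)e^{-i\psi(\xi)},$$
where $\psi$ is real and odd with $\psi'''=O(1)$. Put $k_0=\Phi'(0)$.

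Then there is a bounded sequence $g\ge g_*-o(1)$ such that, for fixed $0<\xi_1\le\pi b/2$ and uniformly in $k$,

$$\frac{\sqrt2}{2\pi}\int_{-\xi_1}^{\xi_1}e^{i(k\xi-\Phi(\xi))}d\xi=\frac{\sqrt2\,\lambda}{(3g)^{1/3}}\mathrm{Ai}\Big(\frac{\lambda(k_0-k)}{(3g)^{1/3}}\Big)+o(\lambda)+O\big(\sqrt{b/T}\big).\tag{11}$$

The constant in the last term is absolute.

*Proof:* By (5) and Jensen's formula, the $\zeta_j$ stay away from $0$ and number $O(M)$. The subharmonic functions $(2M)^{-1}\log|P(2\delta\zeta)|$ are locally bounded above. By (10) they converge almost everywhere to $v^+$. By compactness of such families (Hörmander 1983, Theorem 4.1.9) they converge in $L^1_{\rm loc}$, so their Riesz measures converge vaguely.

Within our sector, the Riesz measure of $v^+$ is carried by $|\zeta|<1$, and $\operatorname{Im}\zeta^{-3}>0$. Lemma 1 therefore gives

$$\liminf\frac1{2M}\sum_j\operatorname{Im}\zeta_j^{-3}\ge\frac{3I}\pi.\tag{12}$$

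Write $B(2\xi)=e^{-i\Phi_B(\xi)}$ and $\zeta_j=x_j+iy_j$. The phase derivative of a Blaschke factor is a periodized Cauchy kernel. Hence, for $|\xi|\le\pi/2$,

$$-\Phi_B'(\xi)=\sum_j\frac{2\delta y_j}{\delta^2y_j^2+(\xi-\delta x_j)^2}+\vartheta(\xi),\tag{13}$$

where $\vartheta$ is even and each of its derivatives is $O(M\delta)$.

The zeros are symmetric under $x\mapsto-x$. With $\rho^2=x^2+y^2$ and $X=t^2+\rho^2$,
$$\frac1{y^2+(t-x)^2}+\frac1{y^2+(t+x)^2}=\frac2{X-4x^2+4x^2\rho^2/X}.$$
This decreases for $t\ge0$, because $2|x|\le\rho$ in our sector. Thus $\Phi_B''(\xi)\ge-CM\delta\xi$ for $\xi\ge0$. Since $M\delta=o(T)$, (9) yields

$$\Phi''(\xi)\ge cT\min(q^2\xi,1/b),\qquad0\le\xi\le\xi_1.\tag{14}$$

Expanding (13) at $0$ gives, locally uniformly in $u$,
$$\Phi_B(\lambda u)-\Phi_B'(0)\lambda u=\frac{2u^3}{3M}\sum_j\operatorname{Im}\zeta_j^{-3}+o(1).$$
The factor $F_b$ adds a bounded positive multiple of $u^3$ and an error $o(1)$, because $Tq^2\lambda^3\to(2\gamma)^3$ and $q\lambda\to0$. The nonlinear part of $\psi$ adds $o(1)$. By (12),
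$$\Phi(\lambda u)=k_0\lambda u+gu^3+o(1),\qquad g\ge g_*-o(1).$$

Use this expansion on $|\xi|\le U\lambda$, with $U$ a large constant. By (14) and van der Corput's second derivative bound, the rest of the integral is at most
$$C\sqrt{b/T}+C(Tq^2U\lambda)^{-1/2}\le C\sqrt{b/T}+C_\gamma\lambda U^{-1/2}.$$
Extending the cubic integral to the whole line costs $O(\lambda U^{-1/2})$ by the same bound. Let $S\to\infty$ and then $U\to\infty$. ∎

### Proof of Theorem 2

It suffices to construct filters with at most $(1+C\gamma)S$ taps and $a(h)\le(1+C\gamma)\mu_*$, where $C$ is absolute. One then replaces $S$ by $\lfloor S/(1+C\gamma)\rfloor$ and lets $\gamma\to0$. Passing to subsequences, we may assume that $M/S^{3/4}$ either tends to infinity or is bounded.

**Step 1. A polynomial satisfying (10).** With $\operatorname{sinc}x=\sin x/x$, put
$$r_0(\omega)=S^{-10}\sum_{k\in\mathbb Z}J_M\Big(\frac{S(\omega+2\pi k)}4\Big)\operatorname{sinc}^M\Big(\frac{\omega+2\pi k}2\Big).$$
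This is a periodization in the manner of Levitan. By Poisson summation, $r_0$ is a real even polynomial of degree at most $S/4+M/2$. Every term vanishes to order $M$ at $0$. Since $|J_M|\le1$ on the line and $\sum_k\operatorname{sinc}^2(x+\pi k)=1$, we have $|r_0|\le S^{-10}$.

Let $\omega=2\delta\zeta$ with $\zeta$ bounded. The terms with $k\ne0$ sum to at most $(C\delta)^M$ in modulus, and $\delta\to0$. The term $k=0$ is $J_M(M\zeta)e^{o(M)}$. Debye's formula states that
$$J_M(M\zeta)\sim\Omega(\zeta)^M(2\pi Ms)^{-1/2}$$
locally uniformly off the real axis (Olver 1974, Chapter 10, applied to $I_M$). This proves (10) for $r_0$.

**Step 2. The case $M/S^{3/4}\to\infty$.** Take $r=r_0$ and $b=1$. Let $p_+$ be the outer Fejér–Riesz factor of $P=1-|r|^2$. Harmonic conjugation is bounded on $L^2$, so $\|p_+-1\|_2=O(S^{-20})$.

Multiplication by $B$ reflects a conjugation-symmetric set of zeros of $p_+$ into the disc. Hence $p_+B$ is again a real spectral factor of $P$. Multiply it by a monomial to center its frequencies, and call the result $p$.

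Use (8) with $U=W_{F_1}[p,r]$ and $W=W_E$. The filter has at most $(1+C\gamma)S$ taps. Its symbol is within $O(T^{-1/2})$ in $L^1$ of $e^{-i\Phi}1_{|\xi|<\pi/2}$, where $\Phi$ is as in Lemma 3 with $\psi$ linear. Here $T^{-1/2}=o(\lambda)$, so (11) gives $a(h)\le(1+o(1))\kappa M^{2/3}/S$.

In Steps 3–6 we assume $M\asymp S^{3/4}$. The number $b$ is fixed and will be chosen last.

**Step 3. Switching between bands.** Put $\eta=S^{-3/5}$, and define
$$J_{\rm in}=\{|\omega|\le b-5\eta\},\qquad J_{\rm out}=\{b+5\eta\le|\omega|\le\pi-5\eta\}.$$
The rest of the circle has measure $o(S^{-1/2})$. Call a quantity *negligible* if it is $O(S^{-K})$ for every $K$. Write $\approx$ for equality up to $O(S^{-2})$ in $L^2$ of the set under discussion.

There is a real even polynomial $\chi_b$ of degree $O(S^{4/5})$ with the following properties:

- $0\le\chi_b\le1$, and $1-\chi_b=O(\omega^{2M})$ at $0$;
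- $\chi_b-1_{[-b,b]}$ is negligible at distance at least $\eta$ from $\pm b$.

To construct it, smooth the indicator at scale $\eta$ and take its Fourier sum of degree $\lfloor S^{4/5}\rfloor$. Square this sum and divide by its maximum, obtaining $\chi^0$. Then set
$$1-\chi_b=(1-\chi^0)\Pr\{\mathrm{Bin}(n',\sin^2(\omega/2))\ge M\},\qquad n'=\lceil2M/\sin^2(b/2)\rceil .$$
The probability is a polynomial of degree $n'=O(M)$ that vanishes to order $2M$ at $0$. By Chernoff's bound it is at least $1-e^{-M/4}$ for $b\le|\omega|\le\pi$.

Given $p_F$, let $W'_F$ be a completion of $\chi_bp_F+1-\chi_b$. Then $W'_F=\operatorname{diag}(F,\bar F)+O(\omega^M)$ at $0$. Up to negligible errors, it equals $\operatorname{diag}(F,\bar F)$ on $J_{\rm in}$ and the identity on $J_{\rm out}$.

If $F$ is multiplied by a monomial, we multiply $p_F$ by the same monomial. In particular, for $F=e^{-id\omega/2}$ with $d$ a positive integer, Lemma 2 with $q=1$ gives a matrix $W'_F$ of degree $d/2+O(S^{4/5})$.

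**Step 4. A flat filter with gaps.** For every $n_0=10^j$ there are polynomials $\Gamma_1,\Gamma_2$, each with $n_0$ coefficients $\pm1$, such that $|\Gamma_1|^2+|\Gamma_2|^2=2n_0$ on the unit circle (Turyn 1974). The ratio $\log10/\log4$ is irrational. We can therefore choose $n_0\ge1/\gamma$, from a finite set depending only on $\gamma$, and an integer $\ell$, such that
$$S\le2n_04^\ell\le(1+\gamma)S .$$
Pass to a subsequence on which $n_0$ is constant.

Put $(\alpha_0,\beta_0)=(\Gamma_1+\Gamma_2,\Gamma_1-\Gamma_2)/(2\sqrt{n_0})$. At each index, one of these two polynomials has coefficient $\pm n_0^{-1/2}$ and the other has coefficient zero.

Complementarity implies that the two extreme coefficients of $\Gamma_1\bar\Gamma_2$ have opposite signs. Hence $\alpha_0\bar\beta_0$ is real at only finitely many points of the circle. Rotate $(\alpha_0,\beta_0)$ through an angle in $(0,\gamma)$, avoiding finitely many values. We obtain $(\alpha,\beta)$ such that $|\alpha|^2+|\beta|^2=1$ and $\alpha$ vanishes neither on the circle nor at $0$. At each index, the absolute values of their two coefficients sum to at most $(1+\gamma)n_0^{-1/2}$.

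With $j$ decreasing from left to right, set
$$\Pi(\omega)=\prod_{j=2\ell-1}^{0}H\operatorname{diag}(1,e^{-i2^j\omega})\,W'_{\exp(-i2^j\omega/2)} .$$
Its degree is $O(\gamma S)$. Since $H^2$ is the identity, $\Pi$ is a scalar linear phase on $J_{\rm in}$, up to a negligible error. The same is true at $0$ up to $O(\omega^M)$.

On $J_{\rm out}$, the product is the Rudin–Shapiro recursion. It gives $\Pi HV\approx(X_1,X_2)^{\mathsf T}$, where each $X_i(\xi)$ has $2\cdot4^\ell$ consecutive coefficients $\pm2^{-\ell-1}$.

Choose an even integer $Q\sim(1+\gamma)4^\ell$ and put $N=(n_0-1)Q$. Let $h^G$ be the sequence with symbol
$$m_G(\xi)=e^{-iN\xi}\{\alpha(e^{2iQ\xi})X_1(\xi)+\beta(e^{2iQ\xi})X_2(\xi)\}.$$
Then $|h^G_k|\le(1+\gamma)S^{-1/2}$. The sequence vanishes on intervals of length $2(Q-4^\ell)\asymp S$, which recur with period $2Q$.

For every interval $\mathcal I$ of integers and every $\xi$,

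$$\Big|\sum_{k\in\mathcal I}h_k^Ge^{ik\xi}\Big|\le C_\gamma\sqrt{|\mathcal I|/S}.\tag{15}$$

Indeed, an interval within a Rudin–Shapiro sign sequence splits into aligned dyadic blocks, at most two of each length. A block of length $2^j$ has exponential sum at most $2^{(j+1)/2}$. The sequence $h^G$ is a combination of $2n_0$ such sign sequences.

**Step 5. One matrix for both bands.** Put
$$r(\omega)=\chi_b(\omega)r_0(\omega)+(1-\chi_b(\omega))e^{-iN\omega/2}\beta(e^{iQ\omega}).$$
This polynomial has degree at most $(1+C\gamma)S/4$ and vanishes to order $M$ at $0$. Its modulus is bounded away from one, so $\log P$ is uniformly bounded on the line.

For bounded $\zeta$, (5) gives $|1-\chi_b(2\delta\zeta)|\le(CS^{-1/5})^{2M}$. The factors multiplying $1-\chi_b$ are at most $e^{CM}$ there. Thus (10) holds for $r$. Let $B$ be given by Lemma 3.

We now choose a spectral factor of $P$ that resembles $\alpha(e^{iQ\omega})$ on $J_{\rm out}$. The difference
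$$P(\omega)-\alpha(e^{iQ\omega})\alpha(e^{-iQ\omega})$$
is negligible for real $\omega$ with $b+\eta\le|\omega|\le\pi$. It is bounded on every strip $|\operatorname{Im}\omega|\le C/S$. Apply the two-constants theorem on half-discs of radius $O(1/S)$. It shows that the difference is negligible in any such strip when $b+\frac32\eta\le|\operatorname{Re}\omega|\le\pi$.

The zeros of $\alpha(e^{iQ\omega})$ in the upper half-plane lie on a fixed number of horizontal progressions, with heights and spacings of order $1/S$. Call such a zero *matched* if $b+2\eta\le|\operatorname{Re}\omega|\le\pi-2\eta$. On a circle of radius $S^{-10}$ around it, $|\alpha(e^{iQ\omega})\alpha(e^{-iQ\omega})|$ is at least a fixed power of $1/S$.

By Rouché's theorem, we can assign to each matched zero, with multiplicity, a zero of $P$ within $S^{-10}$. Make the assignment for positive real parts, and extend it by $\omega\mapsto-\bar\omega$. Let $B_2$ be the Blaschke product over the assigned zeros, and let $p_+$ be the outer factor of $P$. Then
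$$p=e^{-iN\omega/2}p_+BB_2$$
is a real polynomial of degree at most $(1+C\gamma)S/4$, and $|p|^2+|r|^2=1$.

We claim that

$$p\approx e^{-iN\omega/2}B\Psi\ \text{ on }J_{\rm in},\qquad p\approx e^{-iN\omega/2}\alpha(e^{iQ\omega})\Psi\ \text{ on }J_{\rm out}.\tag{16}$$

Here $\Psi$ is unimodular and $\Psi(-\omega)=\overline{\Psi(\omega)}$. For $j\ge1$, the $j$th derivative of its phase is $O(\eta^{-j})$ within distance $2\eta$ of the two sets, and is $O(1)$ on $|\omega|\le3b/4$.

Write $\mathcal O[u]$ for the outer function with log-modulus $u$. On $J_{\rm in}$ take
$$\Psi=B_2\,\mathcal O\big[\tfrac12(\log P)1_{|\omega|>b-\eta}\big].$$
For $J_{\rm out}$, factor $\alpha(e^{iQ\omega})=\pm\mathcal O[\log|\alpha(e^{iQ\omega})|]B_3B_4$, where $B_3$ has the matched zeros and $B_4$ the others. Take
$$\Psi=\pm BB_4^{-1}\,\mathcal O\big[\tfrac12\log\big(P/|\alpha(e^{iQ\omega})|^2\big)1_{|\omega|<b+\eta}\big].$$

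In both cases the omitted part of the log-modulus is $O(S^{-20})$, and so is its conjugate function in $L^2$. Moving one zero by $S^{-10}$ changes its Blaschke factor by $O(S^{-9})$ on the line. Hence $B_2=B_3+O(S^{-8})$. This proves (16).

For the derivative bounds, the conjugate function of a bounded function has $j$th derivative $O(d^{-j})$ at distance $d$ from its support. A zero of height $O(1/S)$ at distance $d$ contributes $O(S^{-1}d^{-j-1})$. Summing over progressions at distance at least $d\ge\eta$ again gives $O(d^{-j})$. Finally, near $J_{\rm out}$ every derivative of the phase of $B$ is $O(M\delta)=O(S^{1/2})$. The claim follows.

Next we remove $\Psi$. Choose a smooth unimodular function $G$ on the circle, with $G(-\omega)=\overline{G(\omega)}$ and $G^{(j)}=O(\eta^{-j})$, such that

- $G=1$ on $|\omega|\le b/2$;
- $G^2\Psi=1$ on $J_{\rm out}$;
- on $J_{\rm in}$, the phase of $G^2\Psi$ is that of $\Psi$ times a fixed smooth even cutoff, equal to one on $|\omega|\le b/2$ and to zero on $|\omega|\ge3b/4$.

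Such a function exists. The phase of $\Psi$ varies by $O(1)$ over intervals of length $\eta$. At each endpoint we can therefore subtract a multiple of $4\pi$ and cut the phase off over a further interval of that length.

Let $G_1$ be the Fourier sum of $G$ of degree $\lfloor S^{4/5}\rfloor$, divided by its maximum modulus. Then $G_1-G$ is negligible. Let $D$ be a completion of $\chi_{b/4}+(1-\chi_{b/4})G_1$. It differs negligibly from $\operatorname{diag}(G,\bar G)$, and equals the identity up to $O(\omega^M)$ at $0$. Therefore
$$D[p,r]D\approx[G^2p,r].$$

**Step 6. The taps.** Use (8) with
$$U=W'_{e^{id\omega}F_b}\;D[p,r]D\;\Pi,\qquad W=W'_E,$$
where $d$ is an integer with $|d|\le Q$. The filter has $M$ vanishing moments and at most $(1+C\gamma)S$ taps.

All factors are unitary, so their errors add. Up to $o(S^{-1/2})$ in $L^1$, the symbol equals
$$e^{-i\Phi}\ \text{ on }|\xi|\le b/2,\qquad0\ \text{ on }|\xi-\pi|\le b/2,\qquad m_G\ \text{ elsewhere},$$
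with $\Phi$ as in Lemma 3. Changing $d$ by one moves $k_0$ by two. Choose $d$ so that $k_0$ is within $2$ of the midpoint of a gap of $h^G$.

Removing the two intervals from $m_G$ changes the $k$th tap by two sums of the form
$$\sum_j(\pm1)^jh^G_{k-j}\frac{\sin(jb/2)}{\pi j}.$$
Each is at most $C_\gamma\sqrt{b/S}$ in modulus. For $|j|\le1/b$, write the kernel as an integral over $[-b/2,b/2]$ and use (15). For larger $|j|$, use (15) and summation by parts on dyadic ranges.

By (11), uniformly in $k$,
$$\Big|h_k-h_k^G-\frac{\sqrt2\,\lambda}{(3g)^{1/3}}\mathrm{Ai}\Big(\frac{\lambda(k_0-k)}{(3g)^{1/3}}\Big)\Big|\le\big(C_\gamma\sqrt b+o(1)\big)S^{-1/2},$$
where $C_\gamma$ does not depend on $b$.

In the chosen gap, $h^G_k=0$ and the Airy term is at most $(1+o(1))\kappa M^{2/3}/S$. Outside that gap, $\lambda|k-k_0|\to\infty$. There the Airy term is $o(\lambda)=o(S^{-1/2})$, while $|h_k^G|\le(1+\gamma)S^{-1/2}$. Choosing $b$ with $C_\gamma\sqrt b\le\gamma$ gives $a(h)\le(1+3\gamma)\mu_*$ for large $S$.

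**Step 7. Orthonormal bases.** By Cohen's cycle criterion (Daubechies 1992, Section 6.3), a filter satisfying (2) generates an orthonormal basis if $m(\xi)\ne0$ for all $\xi\in\pi\mathbb Q\setminus\pi\mathbb Z$.

For $|t|<1$, let $r_t(\omega)=t\sin^{2M}(\omega/2)$, and let $p_t$ be the outer factor of $1-r_t^2$. The symbol
$$m_t(\xi)=p_t(2\xi)m(\xi)+r_t(2\xi)e^{-i\xi}m(\pi-\xi)$$
satisfies (2), and the bound on its length grows by $O(M)=o(S)$.

For fixed $\xi\notin\pi\mathbb Z$, $m_t(\xi)$ is analytic in $t$. It is not identically zero, because $m(\xi)$ and $m(\pi-\xi)$ cannot both vanish. Thus the criterion holds for all but countably many $t$. Taking $t$ small enough changes the taps by $o(\mu_*)$. ∎

Corollary 1 follows directly from Theorems 1 and 2.

### Proof of Theorem 3

Take $\sigma=1$, $a=a(h)$ and $L=\log n$. For a finest-level noise coefficient $Z$ and $a|u|<1$,
$$\log Ee^{uZ}\le\frac{u^2}{2(1-a|u|)} .$$
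Chernoff's bound gives $\Pr(|Z|>\sqrt{2x}+ax)\le2e^{-x}$.

Set $x=L+\log L$ and $t=\sqrt{2x}+ax\sim aL$. Then $\Pr(\max_i|Z_i|>t)\le1/L$. Also $\Pr(|Z|>t+2u)\le2e^{-x-u}$ for $u\ge0$, so $E(|Z|-t)_+^2\le16/(nL)$.

Soft thresholding at $t$ satisfies
$$|\hat\theta_i-\theta_i|\le\min\{|\theta_i|+(|Z_i|-t)_+,\ |Z_i|+t\}.$$
Its risk in coordinate $i$ is therefore at most $\min\{2\theta_i^2+32/(nL),\,(t+1)^2\}$. For large $n$, this proves (3) with $\Lambda=(t+1)^2$.

For the lower bounds, fix $0<\gamma<1$. Let $\tau$ have modulus $(1-\gamma)aL$, and the sign of a weight of modulus $a$ in $Z$. By the lack of memory of the exponential law, $Z+\tau$ is distributed as $Z$ conditioned on an event of probability $n^{\gamma-1}$. Chebyshev's inequality then gives
$$\Pr(|Z|\ge|\tau|-2)\ge\tfrac34n^{\gamma-1}.$$
There are $n^{1-o(1)}$ coefficients with disjoint supports, and these are independent. Hence $\max_i|Z_i|\ge|\tau|-2$ with probability tending to one.

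Finally, suppose that a coefficientwise rule satisfies (3). We may assume $\Lambda\le L^2$, since $a\le1$. At $\theta=0$ we get $\sum_iEd_i(Z_i)^2\le L^2/2$. The same conditioning gives
$$\sum_iEd_i(Z_i+\tau)^2\le n^{1-\gamma}L^2=o(n).$$
At $\theta=(\tau,\dots,\tau)$, the risk is thus at least $(n/2)(|\tau|-o(1))^2$, whereas (3) bounds it by $\Lambda(n+1)/2$. Hence $\Lambda\ge(1-o(1))(1-\gamma)^2a^2L^2$. Let $\gamma\to0$. ∎

### Proof of Corollary 2

Since $\mu_*\le CS^{-1/3}$, the hypothesis gives $S=o((\log n)^{3/2})$. By Theorem 1, every sequence of filters in $\mathcal F(S,M)$ then satisfies the conditions of Theorem 3. Apply Theorem 2. ∎
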